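# Kronecker STAP Without Target-Free Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time adaptive processing (STAP) learns the clutter covariance from range bins that are supposed to contain no targets. Greenewald, Zelnio and Hero observed that a Kronecker product model tolerates some moving targets among these bins. This paper shows that, for separable clutter, no target-free bin is needed. With $p$ antennas and $q\ge p$ pulses, every training bin may contain a number of uncoordinated targets proportional to $p$, of unlimited amplitude. A polynomial time estimator then has SINR loss $O(\epsilon^2+q/(np))$ for all steering vectors at once. Here $n$ is the number of bins, and the occupancy $\epsilon$ is about $k/p$ for $k$ isotropic targets per bin. The bound contains no logarithm and no condition number. For $n\le q/(p\epsilon^2)$ it equals the minimax rate for clean data. For larger $n$ it is optimal up to logarithms when $p$ and $q$ are comparable. We also treat arbitrary, adversarially placed targets. With enough bins, the minimax error of the temporal factor outside its $j$ most extreme directions is of order $k/\sqrt{pj}$.

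## I. Introduction

An airborne radar finds moving vehicles by cancelling the ground clutter around them. STAP builds the cancelling filter from the clutter covariance, which is estimated from neighboring range bins. With $p$ antennas and $q$ pulses, the sample covariance needs about $2pq$ bins [3], and these should be free of targets. Over a city or a road network there may be no such bins at all.

Greenewald, Zelnio and Hero [1], [2] addressed both difficulties by fitting a Kronecker product of a spatial and a temporal factor. They argued that the fit resists uncoordinated moving targets as long as none is strong relative to the total clutter energy, and they tested this with 5% of the bins contaminated. This raises a basic question. How many targets, and how strong, can a Kronecker method tolerate?

We show that both the fraction of contaminated bins and the target amplitudes can be left unrestricted. A constant Doppler target adds a rank one matrix to the $p\times q$ array of returns, so it spoils only one of the $p$ dimensions of that array. An estimator can discount this dimension and keep the rest of the bin.

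### A. Previous Approaches

For clean Gaussian data, Franks, Oliveira, Ramachandran and Walter [4] proved that Kronecker maximum likelihood has relative spectral error $\sqrt{q/(np)}$ up to logarithms, for arbitrary factors. He and Cheng [5] obtained the sharp sample threshold and the sharp spectral rate for the largest factor.

Robust Kronecker estimators include versions of Tyler's estimator [6], [7] and the matrix minimum covariance determinant estimator [8]. They assign one scalar weight to each bin, and the breakdown point in [8] is below one half. Minimax theory under Huber contamination [9] likewise requires a clean majority. To our knowledge, no earlier estimator has a comparable guarantee when every bin contains targets of unbounded amplitude.

This paper contributes: 1) a polynomial time estimator that tolerates order $p$ uncoordinated targets in every bin, using order $q/p$ bins; 2) a SINR lower bound for all filters; and 3) matching bounds on the error caused by coordinated or adversarial targets.

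Section II describes the model and Section III the estimator. Section IV gives the SINR bounds, and Section V treats arbitrary targets. Proofs are in the appendices.

We write $M^H$ for the conjugate transpose, $\preceq$ for the Loewner order, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. Projectors are orthogonal. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## II. SIRV Data Model with Moving Targets

Let $2\le p\le q$. The training bins are

$$Y_m=\tau_mA^{1/2}G_mB^{1/2}+T_m\in\mathbb C^{p\times q},\qquad m=1,\dots,n.\tag{1}$$

The factors $A,B$ are positive definite and unknown. The $G_m$ are independent with i.i.d. standard complex Gaussian entries. With its rows stacked, the clutter is a spherically invariant random vector (SIRV) with covariance proportional to $\Sigma=A\otimes B^T$.

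Until Section V, the textures $\tau_m>0$ and target returns $T_m$ are deterministic and unknown. Random textures and targets independent of the $G_m$ are covered by conditioning. We assume that 95% of the textures lie in some interval $[\tau_0,\Lambda\tau_0]$. For i.i.d. textures from any law, this holds with high probability for a $\Lambda$ depending only on that law.

A bin with $k$ constant Doppler targets has $\operatorname{rank}T_m\le k$. Let $\tilde T_m=A^{-1/2}T_mB^{-1/2}$, and let $K_m^A,K_m^B$ project onto the ranges of $\tilde T_m,\tilde T_m^H$. Define the *occupancy*

$$\epsilon=\max\Big\{\Big\|\frac1n\sum_mK_m^A\Big\|,\ \frac qp\Big\|\frac1n\sum_mK_m^B\Big\|\Big\}.\tag{2}$$

Small occupancy means that the targets do not keep returning to one direction. It does not restrict their amplitudes. Taking traces shows that their average rank is at most $\epsilon p$. If the ranges are uniformly distributed $k$-dimensional subspaces, independent across bins, and $n\ge q/p$, then Lemma A.1 gives $\epsilon\le k/p+C\sqrt{q/(np)}$ with high probability.

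### A. Space Time Adaptive Processing

The SINR of a filter $w$ for a steering vector $d$, relative to the optimum, is

$$\rho(d)=\frac{|w^Hd|^2}{(w^H\Sigma w)(d^H\Sigma^{-1}d)}.$$

We call $1-\rho(d)$ the SINR loss. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $B^{-1}\hat B$, and put

$$\mathcal E_j(\hat B,B)=\log(\lambda_j/\lambda_{q+1-j}),\qquad 1\le j\le q/2.$$

Define $\mathcal E_j(\hat A,A)$ in the same way. Thus $\mathcal E_1$ is a log condition number, and $\mathcal E_j$ disregards $j-1$ directions at each end. For $w=(\hat A\otimes\hat B^T)^{-1}d$, the Kantorovich inequality gives

$$\sup_{d\ne0}\,(1-\rho(d))\le\tanh^2\frac{\mathcal E_1(\hat A,A)+\mathcal E_1(\hat B,B)}2.\tag{3}$$

## III. Target-Robust Kronecker STAP

### A. Covariance Estimation

Split the bins into three fixed groups of nearly equal size, and let $\operatorname{avg}_i$ denote the average over group $i$. For $X\succ0$ and $W\succeq0$, let

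$$X:W=X(X+W)^{-1}W$$

be the parallel sum. It is monotone in $X$ and commutes with congruences [10]. Put $p_0=\lfloor p/2\rfloor$.

**Algorithm 1.**

1. *Pilot.* Let $V_m$ be the first $p_0$ columns of $Y_m$, and let $P_m(X)$ project onto the range of $X^{-1/2}V_m$. Put $R(X)=(p/p_0)\operatorname{avg}_1P_m(X)$. Starting from $X=I$, repeat $X\leftarrow X^{1/2}R(X)X^{1/2}$ until $\|R(X)-I\|\le n^{-1/2}$. Let $A_0$ be the result, scaled to determinant one.
2. *Temporal factor.* Put $W_m=Y_m^HA_0^{-1}Y_m$. Starting from $X=I$, repeat $X\leftarrow(2q/p)\operatorname{avg}_2(X:W_m)$ a total of $J$ times. Call the result $\hat B$.
3. *Spatial factor.* Put $W_m=Y_m\hat B^{-1}Y_m^H$. Starting from $X=I$, repeat $X\leftarrow2\operatorname{avg}_3(X:W_m)$ a total of $J$ times. Call the result $\hat A$.

The individual iterations are known. The first is the Grassmannian form of Tyler's estimator [6], [11]. The other two are likelihood iterations of matrix variate $t$ type [12]. What is new is their combination and its behavior under low rank contamination. Our use of expansion to analyze the pilot follows [4], [13].

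### B. Source of the Robustness

Let $\psi(x)=x/(1+x)$. Then

$$X:W=X^{1/2}\psi(X^{-1/2}WX^{-1/2})X^{1/2}.$$

Each singular direction of a bin therefore saturates separately. A target of any strength changes the matrix $\psi(\cdot)$ by a term of rank at most two and norm at most one.

The pilot only has to be accurate in most directions. Monotonicity of the parallel sum then gives accuracy in every direction, without a logarithmic loss.

## IV. SINR Analysis

Let $\kappa\ge2$ be such that $\tau_0$ and the eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$. This number affects only the iteration counts.

**Theorem IV.1 (SINR with targets in every bin).** *There are $c,C>0$, depending only on $\Lambda$, with the following property. Suppose that*

$$\eta:=\epsilon+\sqrt{\frac q{np}}\le c,\qquad J\ge C\sqrt n\log(\kappa q).$$

*With probability at least $1-e^{-p}$, the pilot stops within $Cnp\log\kappa$ iterations, and*

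$$\mathcal E_1(\hat A,A)+\mathcal E_1(\hat B,B)\le C\eta,\qquad \sup_{d\neq0}\,(1-\rho(d))\le C\Big(\epsilon^2+\frac q{np}\Big).$$

The proof is in Appendix A. The algorithm is not told the number, directions or amplitudes of the targets. When $p$ and $q$ are comparable, a bounded number of bins gives a loss below 3 dB, even if each holds a small constant times $p$ isotropic targets.

The next result applies to all filters, whether or not they are built from a covariance estimate.

**Theorem IV.2 (SINR lower bound).** *Let $n\ge q/p$ and $0\le\epsilon\le1$, and fix $d=a\otimes b\ne0$. Take $A=I$ and $\tau_m=1$. For every rule that maps training data to a filter, there are a factor $B$ and deterministic targets of occupancy at most $\epsilon$ such that, with probability at least $1/4$,*

$$1-\rho(d)\ge c\Big(\frac q{np}+\frac pq\cdot\frac{\epsilon^2}{\log^4(np)}\Big).$$

The proof is in Appendix C. It follows that Algorithm 1 is minimax optimal up to constants whenever $\eta\le c$ and $n\le q/(p\epsilon^2)$. In particular, $k\le cp$ isotropic targets in every bin cost only a constant factor throughout the range $Cq/p\le n\le pq/k^2$.

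For larger $n$, the two bounds differ by at most a factor of order $(q/p)\log^4(np)$. We do not close this gap.

## V. Coordinated and Adversarial Targets

We now drop the assumptions on occupancy and textures. The $T_m$ may also be chosen after the clutter has been seen. We require only that

$$\frac1n\sum_m\operatorname{rank}T_m\le k.\tag{4}$$

**Theorem V.1 (Arbitrary targets).** *Given $k\ge1$, there is an estimator with the following property. With probability at least $1-e^{-q}$, for all textures and all targets satisfying (4),*

$$\mathcal E_j(\hat B,B)\le C\Big(\frac k{\sqrt{pj}}+\sqrt{\frac p{nj}}+\sqrt{\frac q{np}}\Big)$$

*for every $j\le q/2$ such that $k\le c\min(p,j)$ and $n\ge C(p/j+q/p)$. The same holds for $\hat A$ with $p$ and $q$ interchanged.*

This estimator, constructed in Appendix B, is not claimed to be efficiently computable.

**Theorem V.2 (Unavoidable error).** *Let $1\le j\le(q+2)/4$, $k>0$, $A=I$ and $\tau_m=1$. Fix any $n$ and any estimator. Each conclusion below holds with probability at least $1/4$ for some $B$ and some targets satisfying (4).*

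*(a) If $k\le\min(p,j)$, clutter-dependent targets force $\mathcal E_j(\hat B,B)\ge ck/\sqrt{pj}$.*

*(b) If $k\le\min(p,j)$, deterministic targets force $\mathcal E_j(\hat B,B)\ge ck/(\sqrt{pj}\,\log^2(2+nk))$.*

*(c) If $k\ge\min(p,2j-1)$, deterministic targets force $\mathcal E_j(\hat B,B)$ above any prescribed value.*

Thus $k$ coordinated targets per bin can destroy order $k$ directions, and for $k\le cp$ they can destroy no more. Under the conditions of Theorem V.1, the minimax error is of exact order $k/\sqrt{pj}$ once $n\ge(p^2+qj)/k^2$. Part (c) with $j=1$ shows that the covariance bound in Theorem IV.1 needs some restriction on coordination.

## VI. Conclusion

Separable clutter can be learned from training data in which every bin contains many arbitrarily strong targets. For uncoordinated targets and scarce data, a polynomial time method attains the optimal clean-data SINR rate. For adversarial targets, the order of the unavoidable error is determined.

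Our results assume exact separability with positive definite factors. They do not cover the rank one spatial factor with additive white noise used in [1]. That model and the gap following Theorem IV.2 remain open. We have not optimized the constants or tested the method on measured data.

## Appendix A. Proof of Theorem IV.1

### A. An Averaging Lemma

**Lemma A.1.** *Let $\Psi_1,\dots,\Psi_n$ be fixed $N\times N$ matrices with $0\preceq\Psi_m\preceq I$ and $\operatorname{tr}\Psi_m\le p$, where $np\ge N$. Let $K_m$ be projectors with $\|\operatorname{avg}K_m\|\le\epsilon p/N$ and $\epsilon\le1$. Let the $O_m$ be independent, with $O_m$ Haar distributed among the unitaries fixing the range of $K_m$ pointwise. With probability at least $1-e^{-10N}$,*

$$\Big\|\operatorname{avg}\Big(O_m^H\Psi_mO_m-\frac{\operatorname{tr}\Psi_m}NI\Big)\Big\|\le C\frac pN\Big(\epsilon+\sqrt{\frac N{np}}\Big).$$

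*Proof.* The ranks $k_m$ of the $K_m$ have average at most $\epsilon p$. Terms with $k_m>N/2$ thus contribute at most $2\epsilon p/N$, and we discard them.

Fix a unit vector $v$ and put $x_m=K_mv$. Then $O_mv=x_m+(1-|x_m|^2)^{1/2}z_m$, with $z_m$ uniform on the unit sphere of $\ker K_m$. The mean of $(O_mv)^H\Psi_m(O_mv)$ differs from $\operatorname{tr}\Psi_m/N$ by at most $|x_m|^2+k_m/N$. The average of these differences is at most $2\epsilon p/N$.

The term linear in $z_m$ is sub-Gaussian with variance proxy $C|x_m|^2/N$.

The centered quadratic term is $z_m^H\Psi'_mz_m$, where $\Psi'_m$ is traceless on $\ker K_m$, $\|\Psi_m'\|\le1$ and $\|\Psi_m'\|_F^2\le p$. It equals the conditional mean of $g^H\Psi_m'g/(N-k_m)$ given the direction of a standard Gaussian vector $g$. By Jensen's inequality, its moment generating function is at most $\exp(C\lambda^2p/N^2)$ for $|\lambda|\le cN$.

Chernoff's bound now limits both averaged fluctuations to $C\sqrt{p/(nN)}$, except with probability $e^{-20N}$. A union bound over a $1/4$-net of at most $9^{2N}$ unit vectors finishes the proof. ∎

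The lemma also applies to independent random matrices whose laws are invariant under these conjugations: insert independent $O_m$ and condition on the original matrices.

Each group in Algorithm 1 has at least $n/4$ bins and occupancy at most $4\epsilon$. In the rest of this appendix, constants may depend on $\Lambda$. Taking $\eta$ small makes $n$ as large a constant as we need.

### B. The Pilot

We prove that, for some scalar $\mu$ with $|\mu|\le\log\kappa+2$,

$$\text{all but at most }p/100\text{ eigenvalues of }A^{1/2}A_0^{-1}A^{1/2}\text{ lie in }[e^{\mu-1},e^{\mu+1}].\tag{5}$$

*Step 1: Effect of the targets.* Let $\Gamma_m$ be the range of $A^{-1/2}V_m$, with orthonormal basis $U_m$ and projector $P_m$. Let $P_m^0$ be the projector obtained in the same way with $T_m$ deleted. It is a uniformly distributed projector of rank $p_0$.

The two versions of $V_m$ agree on the kernel of their difference. The image of this kernel is a common subspace of codimension at most $\operatorname{rank}T_m$ in each range. Hence

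$$P_m=P_m^0+\pi_m-\pi_m^0,$$

where $\pi_m,\pi_m^0$ are projectors of rank at most $\operatorname{rank}T_m$. The laws of these matrices are invariant under unitaries fixing the range of $K_m^A$ pointwise. Lemma A.1 gives

$$\Big\|\operatorname{avg}_1P_m-\frac{p_0}pI\Big\|\le C\eta,\qquad\|\operatorname{avg}_1(\pi_m+\pi_m^0)\|\le C\eta.\tag{6}$$

*Step 2: The objective.* For Hermitian $\Theta$ define

$$\phi(\Theta)=\operatorname{avg}_1\log\det(U_m^He^\Theta U_m)-\frac{p_0}p\operatorname{tr}\Theta.$$

Then $\phi(0)=0$ and $\phi(\Theta+tI)=\phi(\Theta)$.

Let $U$ be an isometry, let $\Theta$ be diagonal, and let $P$ project onto the range of $e^{\Theta/2}U$. The derivative of $\log\det(U^He^\Theta U)$ in direction $\operatorname{diag}(x)$ is $\sum_aP_{aa}x_a$. Its mixed second derivative in directions $\operatorname{diag}(x),\operatorname{diag}(y)$ is

$$\frac12\sum_{a,b}|P_{ab}|^2(x_a-x_b)(y_a-y_b).\tag{7}$$

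In particular, $t\mapsto\phi(t\Theta)$ is convex.

*Step 3: Bounded displacements.* Fix a small constant $\xi>0$. We claim that, if $\eta$ is small enough, then with high probability

$$\phi(\Theta)\ge\frac1{100}\|\Theta\|_F^2-\xi j\tag{8}$$

for every positive or negative semidefinite $\Theta$ with $\|\Theta\|\le1$ and rank $j\le p/2$.

Put $Q(\Theta)^2=\operatorname{avg}_1\|[P_m^0,\Theta]\|_F^2$, where brackets denote the commutator. This defines a seminorm with $Q(\Theta)\le\|\Theta\|_F\le\sqrt j$. For $a\ne b$,

$$\mathbb E|(P_m^0)_{ab}|^2=\frac{p_0(p-p_0)}{p(p^2-1)}\ge\frac1{4p}.$$

At least half the eigenvalues of $\Theta$ vanish, so $\mathbb EQ(\Theta)^2\ge\|\Theta\|_F^2/4$.

An $L$-Lipschitz function of independent $p\times p$ Haar unitaries, in the joint Frobenius metric, falls $t$ below its mean with probability at most $\exp(-cpt^2/L^2)$ [14]. Here $Q(\Theta)^2$ is $C\sqrt{j/n}$-Lipschitz, so it falls $\zeta j$ below its mean with probability at most $\exp(-c\zeta^2npj)$.

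Write $\Theta=\pm ZZ^H$ with $Z$ a $p\times j$ contraction. These contractions have a spectral norm $\zeta$-net of size $(3/\zeta)^{2pj}$. Moving to the net changes $\Theta$ by at most $2\zeta\sqrt j$ in Frobenius norm. Hence, for $n$ large in terms of $\zeta$, with probability at least $1-e^{-10p}$,

$$Q(\Theta)^2\ge\tfrac14\|\Theta\|_F^2-C\zeta j\quad\text{for all such }\Theta\text{ and }j.$$

Also $\|[\pi_m-\pi_m^0,\Theta]\|_F^2\le C\operatorname{tr}((\pi_m+\pi_m^0)\Theta^2)$. By (6),

$$\operatorname{avg}_1\|[P_m,\Theta]\|_F^2\ge\tfrac18\|\Theta\|_F^2-C(\zeta+\eta)j.\tag{9}$$

For $0\le t\le1$, the matrix $D=e^{t\Theta/2}$ commutes with $\Theta$ and has condition number at most $\sqrt e$. Write $U=U_m$, and let $U_\perp$ be an orthonormal basis of $\Gamma_m^\perp$. The space $D\Gamma_m$ and its complement are spanned by $DU$ and $D^{-1}U_\perp$. So the second derivative (7) along $\Theta$, evaluated at $t\Theta$, equals

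$$\big\|(U_\perp^HD^{-2}U_\perp)^{-1/2}\,U_\perp^H\Theta U\,(U^HD^2U)^{-1/2}\big\|_F^2\ge\frac1{2e}\|[P_m,\Theta]\|_F^2.$$

The first derivative of $\phi(t\Theta)$ at zero is at least $-C\eta j$ by (6). Taylor's formula and (9) give (8) for small $\zeta$ and $\eta$.

*Step 4: Arbitrary displacements.* Let $\Theta$ have eigenvalues $\theta_a$ with median zero. Write it as the sum, over integers $s\ge0$, of the layers

$$\min\{(\Theta-s)_+,1\}\qquad\text{and}\qquad-\min\{(-\Theta-s)_+,1\}.$$

Every layer is a nondecreasing function of $\Theta$. The mixed derivatives (7) between layers are therefore nonnegative, and $\phi(\Theta)$ is at least the sum of $\phi$ over the layers.

Put $N_s=\#\{a:|\theta_a|>s\}$ and $\mathcal N=\sum_{s\ge1}N_s$. The two layers at level $s$ have total rank $N_s$ and total squared Frobenius norm at least $N_{s+1}$. Thus (8) gives

$$\phi(\Theta)\ge\frac{\mathcal N}{100}-\xi(p+\mathcal N).\tag{10}$$

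Note also that $\|\Theta\|_1\le p+\mathcal N$. For small $\xi$, (10) shows that $\phi\ge-p$ everywhere.

*Step 5: The iteration.* Associate to $X$ the matrix $\log(A^{1/2}X^{-1}A^{1/2})$. The value of $\phi$ there is, up to an additive constant,

$$\operatorname{avg}_1\log\det(V_m^HX^{-1}V_m)+\frac{p_0}p\log\det X.$$

By $\log\det Z\le\operatorname{tr}(Z-I)$, the increment in one update is at most $(p_0/p)\log\det R(X)$. Since $\operatorname{tr}R(X)=p$ and $R(X)\preceq3I$, this is at most $-c\|R(X)-I\|_F^2$. Each update thus lowers $\phi$ by at least $c/n$. The initial value is at most $2p\log\kappa$, so the pilot stops within $Cnp\log\kappa$ updates.

Write $\log(A^{1/2}A_0^{-1}A^{1/2})=\mu I+\Theta$, with $\Theta$ of median zero. The projectors onto $e^{\Theta/2}\Gamma_m$ are jointly unitarily equivalent to the $P_m(A_0)$. Convexity and the stopping rule give

$$\phi(\Theta)\le\frac d{dt}\phi(t\Theta)\Big|_{t=1}\le n^{-1/2}\|\Theta\|_1.$$

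With (10), this forces $\mathcal N\le p/100$ when $\xi$ and $n^{-1/2}$ are small. Hence $N_1\le p/100$ and $\|\Theta\|_1\le2p$. Since $\det A_0=1$, we have $p\mu+\operatorname{tr}\Theta=\log\det A$. This proves (5).

### C. The Temporal and Spatial Factors

Condition on the first group, and assume (5). Put $M=A^{1/2}A_0^{-1}A^{1/2}$ and $\tilde Y_m=\tau_mG_m+\tilde T_m$. After congruence by $B^{-1/2}$, stage 2 starts at $B^{-1}$ and iterates the monotone map

$$\Phi(X)=\frac{2q}p\operatorname{avg}_2(X:\tilde W_m),\qquad\tilde W_m=\tilde Y_m^HM\tilde Y_m.$$

*Step 1: A spectral window.* For $S=G_mG_m^H/q$, the Wishart determinant formula gives

$$\mathbb E\operatorname{tr}(S-\log S-I)=-\mathbb E\log\det S\le\sum_{l=0}^{p-1}\log\frac{2q}{q-l}\le2p.$$

So for an absolute constant $L$, the expected fraction of eigenvalues of $S$ outside $[1/L,L]$ is at most $1/200$. Changing one row of one $G_m$ changes the number of such eigenvalues by at most two. By the bounded differences inequality, the fraction pooled over the group is at most $1/100$, except with probability $e^{-cnp}$.

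By (5), $M^{1/2}\tilde Y_m$ differs from $\tau_mM_0^{1/2}G_m$ by rank at most $p/100+\operatorname{rank}T_m$, where $M_0$ has spectrum in $[e^{\mu-1},e^{\mu+1}]$. Pool the top $p$ eigenvalues of each $\tilde W_m$, and put $s=\tau_0^2e^\mu q$. By interlacing, the fraction outside $[cs,Cs]$ is at most

$$\frac1{100}+\frac15+2\Big(\frac1{100}+4\epsilon\Big)\le\frac14.$$

The term $1/5$ accounts for the exceptional textures.

*Step 2: Barriers.* Define

$$g(t)=\frac2p\operatorname{avg}_2\operatorname{tr}\psi(\tilde W_m/t),$$

and let $g(t_*)=1$. Since three quarters of the pooled eigenvalues lie in $[cs,Cs]$, we have $t_*\in[cs/2,2Cs]$. The same eigenvalues give $-tg'(t)\ge c$ on $[t_*/e,et_*]$.

Put $t_\pm=t_*e^{\pm C_*\eta}$, where $C_*$ is a large constant and $C_*\eta\le1$. The law of $\tilde W_m$ is invariant under unitaries fixing the range of $K_m^B$ pointwise. The numbers $t_\pm$ depend only on the spectra, so these conjugations do not change them. Lemma A.1 with $N=q$ gives

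$$\|t^{-1}\Phi(tI)-g(t)I\|\le C\eta\qquad\text{for }t=t_\pm,$$

with $C$ independent of $C_*$. Moreover, $t^{-1}\Phi(tI)$ is decreasing in $t$. Taking $C_*$ large yields

$$\Phi(tI)\preceq e^{-\eta}tI\quad(t\ge t_+),\qquad\Phi(tI)\succeq e^{\eta}tI\quad(t\le t_-).$$

*Step 3: Convergence.* Let $X_i$ be the iterates and put $u_i=\max\{t_+,\lambda_{\max}(X_i)\}$. Monotonicity gives $u_{i+1}\le\max\{t_+,e^{-\eta}u_i\}$. The smallest eigenvalue obeys the corresponding lower bound. Since $|\log t_*|\le C\log(\kappa q)$ and $\eta\ge n^{-1/2}$, after $J$ iterations

$$t_-B\preceq\hat B\preceq t_+B.$$

Hence $\mathcal E_1(\hat B,B)\le2C_*\eta$.

For stage 3, condition on the first two groups. Now $\tilde W_m=\tilde Y_mM\tilde Y_m^H$ with $M=B^{1/2}\hat B^{-1}B^{1/2}$, whose whole spectrum lies within a factor $e$ of $1/t_*$. Steps 1–3 apply with $N=p$ and $K_m^A$, and give $\mathcal E_1(\hat A,A)\le C\eta$.

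We have excluded ten events, each of probability at most $e^{-10p}$. The SINR bound follows from (3). ∎

## Appendix B. Proof of Theorem V.1

The estimator follows the minimum distance principle [15]. It seeks a whitening and a low rank correction after which the data look Gaussian.

*Step 1: Test statistics.* For $1\le i\le p$ and $1\le j\le q$, put

$$h=\min(i,j),\quad\ell=\max(i,j),\quad\Delta=k+\sqrt{\frac{pi+qj}n},\quad a=\frac{C_1\Delta}{\sqrt{ij}}.$$

Call $(i,j)$ *admissible* if $a\le1$ and $k\le c_0h$. The constants $C_1,c_0$ are fixed below.

Let $Z$ be a standard complex Gaussian $i\times j$ matrix. For an absolute $C_2$, with probability bounded below, all its singular values $\sigma_l$ lie within $C_2\sqrt h$ of $\sqrt\ell$ and $\|Z\|_F^2\ge ij/4$. Put $R=C_2\sqrt h+a(1+C_2)\sqrt\ell$ and

$$F(Z)=\sum_{l=1}^h\max\{-R,\min\{\sigma_l(Z)-\sqrt\ell,R\}\}.$$

This function is nondecreasing in each singular value and $\sqrt h$-Lipschitz in Frobenius norm. By interlacing, a perturbation of rank $r$ changes it by at most $2Rr$.

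On the event above, neither $Z$ nor $(1+a)Z$ is clipped, and $\sum_l\sigma_l\ge\|Z\|_F^2/\sigma_1\ge ch\sqrt\ell$. Therefore

$$\mathbb EF((1+a)Z)-\mathbb EF(Z)\ge c_2ah\sqrt\ell=c_2C_1\Delta\sqrt h.\tag{11}$$

*Step 2: Uniform concentration.* Call $(G_m)$ *regular* if

$$\Big|\frac1{|\mathcal I|}\sum_{m\in\mathcal I}F(sU^HG_mV)-\mathbb EF(sZ)\Big|\le C_3\Delta\sqrt h\tag{12}$$

for all admissible $(i,j)$, all isometries $U\in\mathbb C^{p\times i}$ and $V\in\mathbb C^{q\times j}$, both $s\in\{1,1+a\}$, and all sets $\mathcal I$ of $\lceil n/2\rceil$ bins. We show that Gaussian data are regular with probability at least $1-e^{-q}$, for a $C_3$ independent of $C_1$.

We bound increments by Schechtman's symmetrization [16]. Given $V,V'$, multiply $V'$ on the right by a unitary so that $V^HV'\succeq0$. This preserves $F$ and does not increase $\|V-V'\|$. The matrices $V_\pm=(V\pm V')/2$ then satisfy $V_+^HV_-=0$, so $G_mV_+$ and $G_mV_-$ are independent.

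Given all the $G_mV_+$, the difference of the averages at $V$ and $V'$ is an odd function of the $G_mV_-$. It is therefore centered, and Gaussian concentration bounds its sub-Gaussian norm by $C\sqrt{h/n}\,\|V-V'\|$. The same argument applies to $U$.

The pairs $(U,V)$ have covering numbers at most $(C/t)^{2(pi+qj)}$ at spectral distance $t$. Dudley's tail inequality [17, Thm. 8.1.6] thus bounds the supremum over $U,V$ in (12) by

$$C\sqrt{h/n}\,\big(\sqrt{pi+qj}+u\big),$$

except with probability $Ce^{-u^2}$. Take $u^2=C(pi+qj+n)$, use $k\ge1$, and sum over $i,j,s,\mathcal I$. This proves the claim.

For admissible pairs,

$$8Rk\le8\big(C_2+(1+C_2)C_1c_0\big)\Delta\sqrt h.$$

Choose $C_1$ large and then $c_0$ small, so that the right side of (11) exceeds $2C_3\Delta\sqrt h+8Rk$.

*Step 3: The estimator.* Return any $\hat A,\hat B\succ0$ for which there are $\hat\tau_m>0$ and a regular $(\hat G_m)$ with

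$$\sum_m\operatorname{rank}\big(Y_m-\hat\tau_m\hat A^{1/2}\hat G_m\hat B^{1/2}\big)\le kn.$$

If there are none, return identities. The conditions are semialgebraic, so the choice can be made measurably.

Suppose that $(G_m)$ is regular. Then a solution exists, and every solution satisfies

$$\sum_m\operatorname{rank}(\hat G_m-b_mPG_mQ)\le2kn,$$

where $b_m=\tau_m/\hat\tau_m$, $P=\hat A^{-1/2}A^{1/2}$ and $Q=B^{1/2}\hat B^{-1/2}$. Regularity is unitarily invariant, so we may take $P,Q$ diagonal with decreasing positive entries $P_l,Q_l$.

Let $i=\lceil p/2\rceil$, and let $b$ be the $\lceil n/2\rceil$-th largest $b_m$. The hypotheses of the theorem make $(i,j)$ admissible.

Suppose that $bP_iQ_j\ge1+a$. Consider the upper left $i\times j$ blocks in the $\lceil n/2\rceil$ bins with largest $b_m$. Passing from $G_m$ to $b_mPG_mQ$ multiplies each singular value of such a block by at least $1+a$. The remaining perturbations have average rank at most $4k$. Applying (12) to both data sets gives

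$$\mathbb EF((1+a)Z)-\mathbb EF(Z)\le2C_3\Delta\sqrt h+8Rk,$$

which contradicts (11). Thus $bP_iQ_j<1+a$.

Now exchange $G$ and $\hat G$, and use the lower right blocks in the bins with smallest $b_m$. This gives $(bP_iQ_{q+1-j})^{-1}<1+a$. Hence

$$\mathcal E_j(\hat B,B)=2\log(Q_j/Q_{q+1-j})\le4a.$$

The argument for $\hat A$ is symmetric. ∎

## Appendix C. Proofs of Theorems IV.2 and V.2

Throughout, $A=I$, $\tau_m=1$, and

$$B_0=I,\qquad B_1=\operatorname{diag}\big((1+\delta)I_r,\,I_{q-r}\big).$$

Targets are supported on the first $r$ columns, so only that block matters. Both lemmas below use the second moment calculation for weak rank one signals familiar from spiked models [18]. The first also uses moment matching, as in [19].

### A. Targets Independent of the Clutter

**Lemma C.1.** *Let $D=\lceil\log(2+nk)\rceil$ and $\delta=k/(32D^2\sqrt{pr})$. There are target laws for $B_0$ and $B_1$ under which the two training sets are within total variation distance $1/24$. Under each law, the bins independently receive a Poisson number of rank one targets, with mean at most $k/8$. Their directions are independent and uniform in $\mathbb C^p$ and $\mathbb C^r$.*

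*Proof.* Let $\gamma$ be the standard complex Gaussian law on $\mathbb C^{p\times r}$. Put $\alpha^2=\sqrt{pr}/4$ and $L_s=\alpha\sqrt s\,uv^H$ for $s\in[0,1]$, with $u,v$ independent uniform unit vectors. Let $h_s$ be the density of $G+L_s$ relative to $\gamma$.

Write $(p)_l$ for the rising factorial. Since $\mathbb E|u^Hu'|^{2l}=l!/(p)_l$ for independent copies,

$$\mathbb E_\gamma h_sh_{s'}=\mathbb Ee^{2\operatorname{Re}\langle L_s,L'_{s'}\rangle}=\sum_{l\ge0}\frac{(\alpha^4ss')^l}{(p)_l(r)_l}.$$

The Hermite expansion of $h_s$ is therefore $\sum_ls^lg_l$, where $\|g_l\|_{L^2(\gamma)}\le4^{-l}$ and

$$g_0=1,\qquad g_1=\frac{\alpha^2}{pr}\big(\|G\|_F^2-pr\big).$$

Markov's inequality states that $|f'(0)|\le2D^2\sup_{[0,1]}|f|$ for polynomials of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[0,1]$, of total variation norm at most $k/4$, such that

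$$\int f\,d\lambda=\frac k{8D^2}f'(0)$$

for these polynomials. Its positive and negative parts $\lambda_\pm$ have equal mass, at most $k/8$.

Let $\nu_\pm^t$ be the law of a sum of independent $L_s$, with $s$ running over a Poisson process of intensity $t\lambda_\pm$. Interpolate between the two hypotheses by

$$\mu_t=\gamma*\mathcal{CN}\big(0,(1-t)\delta I\big)*\nu_+^t*\nu_-^{1-t},\qquad0\le t\le1.$$

Since convolutions commute, $d\mu_t/dt$ is the convolution of a probability measure with

$$\Big(\int h_s\,d\lambda(s)-\delta(\|G\|_F^2-pr)\Big)\gamma=\Big(\sum_{l>D}g_l\int s^l\,d\lambda(s)\Big)\gamma.$$

Its $L^1$ norm is at most $k4^{-D}/12$. The laws of $n$ bins thus differ in total variation by at most $nk4^{-D}/24\le1/24$. ∎

### B. Targets Depending on the Clutter

**Lemma C.2.** *Standard complex Gaussian $p\times r$ matrices $G,G'$ can be coupled so that*

$$\mathbb E\operatorname{rank}\big(\sqrt{1+\delta}\,G'-G\big)\le C\delta\sqrt{pr}.$$

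*Proof.* Placing real and imaginary parts side by side does not decrease rank. It therefore suffices to treat real standard Gaussian $p\times2r$ matrices.

Let $\mathcal L$ be the class of measurable $f$ with $|f(X)-f(X')|\le\operatorname{rank}(X-X')$. It is closed under translations and dilations of the argument. Its members have oscillation at most $p$, so

$$K=\sup_{f\in\mathcal L}\|\mathbb E[Gf(G)]\|_F$$

is finite. Let $f_l$ be the Hermite components of $f\in\mathcal L$. The function $X\mapsto\mathbb Ef((X+G)/\sqrt2)$ has gradient $\mathbb E[Gf((X+G)/\sqrt2)]$, of norm at most $K$. Averaging the squared norm over Gaussian $X$ gives

$$\sum_{l\ge1}l\,2^{-l}\|f_l\|_2^2\le K^2.\tag{13}$$

Take $M$ with $\|M\|_F=1/8$ and singular value decomposition $\sum_im_iu_iv_i^T$. With independent random signs $\xi_i$, put

$$L=\Big(\sum_i\xi_i\sqrt{m_i}\,u_i\Big)\Big(\sum_i\xi_i\sqrt{m_i}\,v_i\Big)^T.$$

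This matrix has rank one and mean $M$. The density of $G+L$ relative to $G$ has first Hermite component $\langle M,G\rangle$. Its $l$-th component has squared norm

$$\frac{\mathbb E\langle L,L'\rangle^l}{l!}=\frac{\mathbb E(\sum_im_i\xi_i)^{2l}}{l!}\le32^{-l}.$$

Since $\mathbb Ef(G+L)-\mathbb Ef(G)\le1$, Cauchy–Schwarz and (13) give

$$\langle M,\mathbb E[Gf(G)]\rangle\le1+K\Big(\sum_{l\ge2}\frac{16^{-l}}l\Big)^{1/2}\le1+\frac K{16}.$$

Taking suprema yields $K/8\le1+K/16$, so $K\le16$.

By (13), $\|f_2\|_2\le C$ throughout $\mathcal L$. Consequently

$$\Big|\frac d{d\log\sigma}\mathbb Ef(\sigma G)\Big|=\big|\mathbb E[(\|G\|_F^2-2pr)f(\sigma G)]\big|\le C\sqrt{pr}.$$

The means of $f$ under the two laws thus differ by at most $C\delta\sqrt{pr}$. Rank distance is a lower semicontinuous metric. For such a metric, the least expected distance over couplings equals the largest difference of means over 1-Lipschitz functions [20, Thm. 1.14]. ∎

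### C. Proof of Theorem V.2

Take $r=2j-1\le q/2$. The multiplicative Weyl inequalities give

$$\log(1+\delta)=\mathcal E_r(B_1,B_0)\le\mathcal E_j(\hat B,B_0)+\mathcal E_j(\hat B,B_1).$$

So no estimate has error below $\frac12\log(1+\delta)$ for both factors.

(a) Choose $\delta=ck/\sqrt{pr}$ so that the expected rank in Lemma C.2 is at most $k/4$. Under $B_0$, the adversary replaces the bins by their coupled versions whenever (4) permits. This happens with probability at least $3/4$. The result is within total variation $1/4$ of clean data from $B_1$. One hypothesis therefore has failure probability at least $3/8$.

(b) Use Lemma C.1. One hypothesis has failure probability at least $23/48$. By Markov's inequality, (4) fails with probability at most $1/8$. Conditioning on the targets gives a deterministic configuration that satisfies (4) and has failure probability at least $1/4$.

(c) Adding independent Gaussian entries of variance $\delta$ to the first $r$ columns turns data from $B_0$ into data from $B_1$. The added matrix has rank at most $\min(p,r)\le k$, and $\delta$ is arbitrary. Condition on it as in (b). ∎

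### D. Proof of Theorem IV.2

The loss $1-\rho(d)$ is the squared sine of the angle between $w$ and $\Sigma^{-1}d$, in the inner product defined by $\Sigma$. All covariances below have condition number at most three. The loss is therefore at least one third of the squared Euclidean sine, and that sine is a metric on lines. By unitary invariance we may choose the separable direction $d$ freely.

For the first term, use no targets and take $d=e_1\otimes e_1$. Choose $100^{q-1}$ points $z$ in the unit ball of $e_1^\perp$, at mutual distance at least $1/10$. Set

$$(B_z^T)^{-1}=I+\beta(ze_1^H+e_1z^H),\qquad\beta^2=\frac{cq}{np}.$$

The optimal filters $e_1\otimes(e_1+\beta z)$ are separated by sines of at least $c\beta$. The Kullback–Leibler divergences between the training laws are at most $Cnp\beta^2$. By Fano's inequality, for some $z$ the loss is at least $c\beta^2$ with probability at least $1/2$.

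For the second term, we may assume $\epsilon\ge C\sqrt{q/(np)}$, since otherwise the first term dominates. Apply Lemma C.1 with $r=\lfloor q/2\rfloor$ and $k=\epsilon p/6$. With probability at least $7/8$, the average target rank is at most $k$.

Whitening by either factor preserves subspaces of $\mathbb C^r$. Lemma A.1, with $K_m=0$ and $N=p$ or $r$, then bounds the occupancy by

$$3k/p+C\sqrt{q/(np)}\le\epsilon,$$

except with further probability $2e^{-10}$.

For $d=e_1\otimes(e_1+e_q)$, the two optimal filters are separated by a sine of at least

$$c\delta\ge c\sqrt{\frac pq}\,\frac{\epsilon}{\log^2(np)}.$$

As in the proof of Theorem V.2(b), some deterministic targets of occupancy at most $\epsilon$ force a loss of at least $c\delta^2$ with probability at least $1/4$. Taking the larger of the two lower bounds proves the theorem. ∎
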